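# Short Proofs of PAC Sample Complexity Bounds for Linear-in-Parameter Bandits with Gaussian and Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the fixed-confidence identification of near-optimal decisions in a compact set, when the mean reward is linear in an unknown parameter. Under Gaussian noise, Bhat and Amballa [2022] proved a lower bound on the expected sample size of every $(\varepsilon,\delta)$-PAC algorithm. We prove their theorem, with the same constants, by tracking one bounded potential. The proof consists of one application of Jensen's inequality, a telescoping sum and a one-variable estimate. It uses no divergence between laws of histories, no data-processing inequality and no optional stopping. We also shorten the proofs of their two companion results: the guarantee for their algorithm under sub-Gaussian noise, and the characterization of its sampling points for univariate polynomial rewards.

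## 1 INTRODUCTION

Consider a learner who samples decisions from a compact set and observes noisy rewards whose mean is an unknown linear function of known features. The learner must stop and return a set that, with probability at least $1-\delta$, contains every optimal decision and only $\varepsilon$-optimal ones. Bhat and Amballa [2022] bound the cost of this task from below and from above. Our main subject is their lower bound for Gaussian noise (their Theorem 3.2).

Bounds of this kind go back to Wald [1945], and there are two standard routes to them. Kaufmann et al. [2016] change measure at the stopping time, bound the expected stopped log-likelihood ratio from below, and evaluate it by Wald's identity. Bhat and Amballa follow this route, combining Lemma 19 of Kaufmann et al. with an optional stopping argument. Garivier et al. [2019] give the shortest route known to us. It applies the chain rule and then the data-processing inequality to the relative entropy between two laws of histories, and a further limit handles unbounded stopping times.

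Both routes end with the monotonicity of the binary relative entropy and a numerical estimate for it. The Bretagnolle–Huber inequality can replace these last steps [Lattimore and Szepesvári, 2020, Chapter 33], but it weakens the constant $2.4$ in the bound to $4$.

We instead follow the probability that the algorithm would give an answer correct for the true model, if all its *remaining* rewards came from an alternative model. A shifted logarithm of this probability starts small, usually ends large, and gains a bounded amount per sample on average. This last fact does the work of both the chain rule and data processing. Since the potential is nonnegative and constant after stopping, unbounded stopping times need no separate treatment.

The ingredients have a history. Using the logarithm of a continuation probability as a value function is the logarithmic transformation of stochastic control [Fleming, 1978]. Our Jensen step is the easy half of the Donsker–Varadhan variational formula, which Dupuis and Ellis [1997] also apply one step at a time. Degenne and Serré [2026, Theorem 6.3] derive bandit lower bounds from a general Wald inequality for e-variables, and (1) below is an inequality of that type. Our contribution is the direct proof, which invokes none of these results.

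Section 3 states the lower bound. Sections 4 and 5 treat the two companion results, for which we trim known arguments and claim no new method. Proofs appear in the appendices. We follow the formulation and numbering of the supplementary material of Bhat and Amballa [2022] when quoting their results.

## 2 PROBLEM SETUP

Let $\mathcal D$ be a nonempty compact subset of a Euclidean space, and let $\phi:\mathcal D\to\mathbb R^f$ be continuous. Fix $\varepsilon,\sigma>0$ and $\delta\in(0,1)$. For $\mu\in\mathbb R^f$, put
$$
g_\mu(s)=\mu^{\mathsf T}\phi(s),\qquad O_\varepsilon(\mu)=\{s\in\mathcal D: g_\mu(s)\ge \max g_\mu-\varepsilon\}.
$$
We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal D$ and $\|\cdot\|$ for the Euclidean norm.

The history $h_0$ is empty. At epoch $t\ge1$, an algorithm draws an auxiliary random variable $u_t$ and a decision $s_t$ from a stochastic kernel given $h_{t-1}$. This kernel does not depend on $\mu$. The algorithm observes $y_t=g_\mu(s_t)+\eta_t$ and sets $h_t=(h_{t-1},u_t,s_t,y_t)$. At a stopping time $\tau$ it returns a set $\mathcal F(h_\tau)\subseteq\mathcal D$. For convenience, sampling continues after $\tau$ with no effect on the output. Probability and expectation under the parameter $\mu$ are denoted by $\mathbb P^\mu$ and $\mathbb E^\mu$.

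We use one of the following noise assumptions at a time.

**Assumption 1.** For all $t\ge 1$ and $x\in\mathbb R$, $\ \mathbb E^\mu[e^{x\eta_t}\mid h_{t-1},u_t,s_t]\le e^{x^2\sigma^2/2}$. This includes independent $\sigma$-sub-Gaussian noise.

**Assumption 2.** For all $t\ge 1$, the conditional law of $\eta_t$ given $(h_{t-1},u_t,s_t)$ is $\mathcal N(0,\sigma^2)$.

The success event for $\mu$ is
$$
\mathcal E^\mu=\{\tau<\infty,\ \arg\max g_\mu\subseteq\mathcal F(h_\tau)\subseteq O_\varepsilon(\mu)\}.
$$
As usual, we assume that $\mathcal E^\mu\cap\{\tau\le t\}$ is measurable with respect to $h_t$. The algorithm is **$(\varepsilon,\delta)$-PAC** if, for every $\mu\in\mathbb R^f$, it stops $\mathbb P^\mu$-almost surely and $\mathbb P^\mu(\mathcal E^\mu)\ge1-\delta$.

## 3 LOWER BOUND ON SAMPLE COMPLEXITY

The alternatives to $\mu$ are the models that share no $\varepsilon$-optimal decision with it:
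$$
\mathrm{Alt}_\varepsilon(\mu)=\{\zeta\in\mathbb R^f:O_\varepsilon(\mu)\cap O_\varepsilon(\zeta)=\emptyset\}.
$$
Every alternative satisfies $\|g_\mu-g_\zeta\|_\infty>\varepsilon/2$, since otherwise a maximizer of $g_\mu$ would lie in $O_\varepsilon(\zeta)$. The denominator in (2) below is therefore positive. If there are no alternatives, the right side of (2) is read as zero.

**Theorem 3.1.** *Under Assumption 2, every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$
\frac{\|g_\mu-g_\zeta\|_\infty^2}{2\sigma^2}\,\mathbb E^\mu[\tau]\ \ge\ (1-\delta)\ln(1+\lambda)-\ln(1+\lambda\delta) \tag{1}
$$
*for all $\mu\in\mathbb R^f$, $\zeta\in\mathrm{Alt}_\varepsilon(\mu)$ and $\lambda>0$. Consequently,*
$$
\mathbb E^\mu[\tau]\ \ge\ \frac{2\sigma^2\ln\frac1{2.4\,\delta}}{\inf_{\zeta\in\mathrm{Alt}_\varepsilon(\mu)}\|g_\mu-g_\zeta\|_\infty^2}. \tag{2}
$$

The proof is in Appendix A. Inequality (2) is Theorem 3.2 of Bhat and Amballa [2022].

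Inequality (1) also contains the sharper intermediate bound of the standard proofs. For $\delta<1/2$, the choice $\lambda=(1-2\delta)/\delta^2$ makes its right side equal to $(1-2\delta)\ln\frac{1-\delta}{\delta}$, which is the binary relative entropy $\mathrm{kl}(\delta,1-\delta)$.

## 4 UPPER BOUND FOR THE VSBAI ALGORITHM

Let $L>0$. Points $p_1,\dots,p_m\in\mathcal D$ are **$(L,m)$-volumetric** if, for each $s\in\mathcal D$, there is $c\in\mathbb R^m$ with $\|c\|\le L$ and $\phi(s)=\sum_i c_i\phi(p_i)$. A *round* samples each of these points once. Let $\hat\mu_k$ be a least-squares estimate of $\mu$ after $k$ rounds, and put
$$
\beta(k,r)=2^{f/2}\exp\Big(-\frac{kr^2}{4\sigma^2}\Big).
$$
The algorithm VSBAI of Bhat and Amballa stops after the first round $k$ with $\beta(k,\varepsilon/(4L))<\delta$, and returns $O_{\varepsilon/2}(\hat\mu_k)$.

**Proposition 4.1.** *Suppose Assumption 1 holds and the sampled points are $(L,m)$-volumetric. Then, for all $\mu\in\mathbb R^f$, $k\ge1$ and $r>0$,*
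$$
\mathbb P^\mu\big(\|g_{\hat\mu_k}-g_\mu\|_\infty\ge r\big)\le\beta(k,r/L).
$$

**Theorem 4.2.** *Under the same hypotheses, VSBAI is $(\varepsilon,\delta)$-PAC, and*
$$
\tau\le m\Big(1+\frac{64L^2\sigma^2}{\varepsilon^2}\ln\frac{2^{f/2}}{\delta}\Big).
$$

Both are proved in Appendix B. Proposition 4.1 corresponds to Proposition 4.3 of Bhat and Amballa, whose proof mixes supermartingales against a Gaussian and applies Ville's inequality. Hsu et al. [2012] use Gaussian mixing at a fixed sample size, and Liu et al. [2025] give a related averaging argument. We keep the mixing idea but integrate over the space of fitted values. This removes the martingales and the matrix calculations, and it retains the factor $2^{f/2}$ when $m>f$.

## 5 UNIVARIATE POLYNOMIAL REWARDS

Let $\mathcal D=[a,b]$ with $a<b$, and let $\phi(s)=(1,s,\dots,s^{f-1})^{\mathsf T}$ with $f\ge2$. Since $\phi(\mathcal D)$ spans $\mathbb R^f$, any $(1,f)$-volumetric points are distinct.

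**Proposition 5.1.** *In this setting, the following are equivalent for $a\le p_1<\dots<p_f\le b$.*

1. *The points $p_1,\dots,p_f$ are $(1,f)$-volumetric.*
2. *$p_1=a$, $p_f=b$, and $\sum_{j\ne i}(p_i-p_j)^{-1}=0$ for $1<i<f$.*

This is Proposition 5.1 of Bhat and Amballa [2022]. The points are the classical interpolation nodes of Fejér [1932]. Appendix C keeps the root count of Bhat and Amballa and obtains the other implication from the same polynomial, so no theorem on barycentric spanners is needed.

## 6 CONCLUSION

Under Gaussian noise, the PAC lower bound follows from a bound on how much one sample can raise a bounded potential. The same Gaussian density ratio appears as in earlier proofs, but only for a single reward. The upper bound under sub-Gaussian noise reduces to one integral over the space of fitted values.

## A PROOF OF THEOREM 3.1

Fix $\mu$, $\zeta\in\mathrm{Alt}_\varepsilon(\mu)$ and $\lambda>0$. Put $d=g_\zeta-g_\mu$ and $\kappa=\|d\|_\infty^2/(2\sigma^2)$. At a decision $s$, the ratio of the reward density under $\zeta$ to that under $\mu$, evaluated at $g_\mu(s)+\eta$, is $e^{\ell(s,\eta)}$, where
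$$
\ell(s,\eta)=\frac{d(s)\,\eta}{\sigma^2}-\frac{d(s)^2}{2\sigma^2}.
$$

**Proof of Theorem 3.1.** For a history $h$ of length $t$, let $q_t(h)$ be the probability of $\mathcal E^\mu$ when the run begins with $h$ and all later rewards are drawn from the model $\zeta$. The sampling and reward kernels define $q_t$ measurably at every $h$. Set
$$
W_t=1+\lambda\, q_t(h_t)\in[1,1+\lambda].
$$
Our potential is $\ln W_t$.

*Initial value.* The events $\mathcal E^\mu$ and $\mathcal E^\zeta$ are disjoint, because on their intersection the output would be a nonempty subset of $O_\varepsilon(\mu)\cap O_\varepsilon(\zeta)$. Hence $q_0=\mathbb P^\zeta(\mathcal E^\mu)\le\delta$, and $W_0\le1+\lambda\delta$.

*Final value.* Once the algorithm has stopped, the history decides $\mathcal E^\mu$. Hence $W_t=1+\lambda\mathbf 1_{\mathcal E^\mu}$ for all $t\ge\tau$.

*One step.* By the definition of $q_t$, the value $W_t$ is the average of $W_{t+1}$ over one further epoch under $\zeta$. Inserting the density ratio for that epoch's reward gives
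$$
W_t=\mathbb E^\mu\big[W_{t+1}\,e^{\ell(s_{t+1},\eta_{t+1})}\mid h_t\big].
$$
The function $d$ is bounded and the noise is centered given the history and the decision. So $\mathbb E^\mu[\ell(s_{t+1},\eta_{t+1})\mid h_t]\ge-\kappa$, and Jensen's inequality yields
$$
\ln W_t\ \ge\ \mathbb E^\mu[\ln W_{t+1}\mid h_t]-\kappa.
$$
Using this on $\{\tau>t\}$, and $W_{t+1}=W_t$ on $\{\tau\le t\}$, we obtain
$$
\mathbb E^\mu[\ln W_{t+1}]-\mathbb E^\mu[\ln W_t]\ \le\ \kappa\,\mathbb P^\mu(\tau>t). \tag{3}
$$

Now sum (3) over $0\le t<n$. Since $\ln W_n\ge0$, the initial and final values give
$$
\mathbb P^\mu(\mathcal E^\mu\cap\{\tau\le n\})\,\ln(1+\lambda)\ \le\ \mathbb E^\mu[\ln W_n]\ \le\ \ln(1+\lambda\delta)+\kappa\,\mathbb E^\mu[\tau].
$$
As $n\to\infty$, the probability on the left increases to $\mathbb P^\mu(\mathcal E^\mu)\ge1-\delta$. This proves (1).

For (2) we may assume $\delta\le1/2$, since otherwise its right side is nonpositive. With $\lambda=1/\delta$, the right side of (1) equals
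$$
\ln\frac1{2\delta}+\psi(\delta),\qquad\text{where }\ \psi(x)=x\ln x+(1-x)\ln(1+x).
$$
By Lemma A.1 below, this is at least $\ln\frac1{2.4\delta}$. Taking the infimum over $\zeta$ gives (2). $\square$

**Lemma A.1.** *For $0<x\le1/2$, we have $\psi(x)\ge\ln(5/6)$.*

**Proof.** On $(0,1)$,
$$
\psi'(x)=\ln\frac{x}{1+x}+\frac2{1+x},\qquad \psi''(x)=\frac{1-x}{x(1+x)^2}>0.
$$
So $\psi$ lies above its tangent at $1/4$, whose slope $\frac85-\ln5$ is negative. For $x\le1/2$, this gives
$$
\psi(x)\ \ge\ \psi(\tfrac14)+\tfrac14\psi'(\tfrac14)=\tfrac25+\tfrac12\ln5-\ln4.
$$
The right side is at least $\ln(5/6)$ exactly when $e^{4/5}\ge20/9$. This holds because the first five terms of the series for $e^{4/5}$ sum to $2.2224>20/9$. $\square$

## B PROOFS OF PROPOSITION 4.1 AND THEOREM 4.2

Fix $k$ and put $n=km$. The decisions $s_1,\dots,s_n$ are deterministic, so
$$
H=\{(g_\theta(s_1),\dots,g_\theta(s_n)):\theta\in\mathbb R^f\}
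$$
is a fixed subspace of $\mathbb R^n$ of dimension at most $f$. Write $\eta=(\eta_1,\dots,\eta_n)$. Successive conditioning in Assumption 1 gives
$$
\mathbb E^\mu\big[e^{v^{\mathsf T}\eta/\sigma}\big]\le e^{\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^n. \tag{4}
$$

**Proof of Proposition 4.1.** Let $\Delta=g_{\hat\mu_k}-g_\mu$. Least squares projects the reward vector orthogonally onto $H$. Therefore $z=(\Delta(s_1),\dots,\Delta(s_n))$ is the projection of $\eta$ onto $H$. The volumetric property and the Cauchy–Schwarz inequality give
$$
\|\Delta\|_\infty^2\le L^2\sum_{i=1}^m\Delta(p_i)^2=\frac{L^2}{k}\|z\|^2. \tag{5}
$$
If $H=\{0\}$, then $\Delta=0$ and we are done.

Otherwise, let $I=\int_H e^{-\|v\|^2}dv\in(0,\infty)$. For $v\in H$ we have $v^{\mathsf T}\eta=v^{\mathsf T}z$, so
$$
\frac{\|z\|^2}{4\sigma^2}-\Big\|v-\frac z{2\sigma}\Big\|^2=\frac{v^{\mathsf T}\eta}{\sigma}-\|v\|^2.
$$
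Exponentiate, integrate over $H$ and take expectations. Tonelli's theorem, (4) and a dilation by $\sqrt2$ give
$$
I\cdot\mathbb E^\mu\big[e^{\|z\|^2/(4\sigma^2)}\big]\le\int_H e^{-\|v\|^2/2}\,dv=2^{(\dim H)/2}I\le2^{f/2}I.
$$
By (5) and Markov's inequality,
$$
\mathbb P^\mu(\|\Delta\|_\infty\ge r)\le\mathbb P^\mu\big(\|z\|^2\ge kr^2/L^2\big)\le\beta(k,r/L).\qquad\square
$$

**Proof of Theorem 4.2.** Solving the stopping condition shows that the number of rounds is the deterministic integer
$$
k=1+\big\lfloor64L^2\sigma^2\varepsilon^{-2}\ln(2^{f/2}/\delta)\big\rfloor.
$$
This gives the bound on $\tau=km$.

By Proposition 4.1, $\|g_{\hat\mu_k}-g_\mu\|_\infty<\varepsilon/4$ with probability greater than $1-\delta$. On this event, every difference $g_\mu(s')-g_\mu(s)$ is estimated with error less than $\varepsilon/2$. So each maximizer of $g_\mu$ belongs to $O_{\varepsilon/2}(\hat\mu_k)$, and each member of $O_{\varepsilon/2}(\hat\mu_k)$ belongs to $O_\varepsilon(\mu)$. $\square$

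## C PROOF OF PROPOSITION 5.1

By Lagrange interpolation, the unique coefficients in $\phi(s)=\sum_ic_i\phi(p_i)$ are
$$
c_i=l_i(s)=\prod_{j\ne i}\frac{s-p_j}{p_i-p_j}.
$$
Statement 1 therefore says that $G=\sum_il_i^2-1$ is nonpositive on $[a,b]$. The polynomial $G$ has degree $2f-2$, and its leading coefficient is a sum of nonzero squares. Since $l_i(p_i)=1$ and $l_j(p_i)=0$ for $j\ne i$,
$$
G(p_i)=0,\qquad G'(p_i)=2\sum_{j\ne i}\frac1{p_i-p_j}. \tag{6}
$$

**Proof of Proposition 5.1.** Suppose $G\le0$ on $[a,b]$. For $1<i<f$, the point $p_i$ is an interior maximizer of $G$, so the sum in (6) vanishes. Also, (6) gives $G'(p_1)<0<G'(p_f)$. Thus $G$ is positive just to the left of $p_1$ and just to the right of $p_f$, which forces $p_1=a$ and $p_f=b$.

Conversely, suppose statement 2 holds. By (6), $G$ vanishes at $a$ and $b$, and vanishes to order at least two at each interior point $p_i$. These account for all $2f-2$ roots, so
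$$
G(s)=K(s-a)(s-b)\prod_{1<i<f}(s-p_i)^2
$$
with $K>0$. Hence $G\le0$ on $[a,b]$. $\square$
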